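# Trading Feasibility for Regret: Long Term Constraints Can Lower the Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Long term constraints were introduced into online convex optimization to avoid projections, and their effect on regret has been studied as a cost. In this paper we ask whether they can be a benefit. Can a learner that satisfies the constraints exactly, but only in the long run, guarantee less regret than every learner that is feasible in all rounds? We show that it can. For a smooth, positively curved domain and a convex set of gradients that excludes the origin, requiring only the average decision to be feasible halves the minimax regret, from $(\Lambda/2+o(1))\ln T$ to $(\Lambda/4+o(1))\ln T$ with an explicit $\Lambda$. For linear constraints the gain can be polynomial: for every large $T$ we construct a well rounded polytope on which the minimax regret falls from $\Theta(\sqrt T)$ to $O(\log^2T)$. Finally, with bandit feedback on a curved domain, it falls from $\Omega(\sqrt T)$ to $\Theta(\log T)$, already in the plane.

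## 1 Introduction

In online convex optimization a learner chooses decisions $x_1,\dots,x_T$ from a convex domain $\mathcal K$, and a convex loss $f_t$ is revealed after each choice. The learner is judged by its regret

$$\mathfrak R_T=\sum_{t=1}^Tf_t(x_t)-\min_{x\in\mathcal K}\sum_{t=1}^Tf_t(x).$$

Projected gradient descent guarantees $O(\sqrt T)$ regret (Zinkevich, 2003). To remove its projections, Mahdavi, Jin and Yang (2012) allowed the decisions to range over a ball containing $\mathcal K$ and asked for feasibility only in the long run. They give two versions of this requirement. Their introduction asks that the average decision belong to $\mathcal K$. Their analysis writes $\mathcal K=\{x:g_i(x)\le0\text{ for all }i\}$ and asks that $\sum_tg_i(x_t)\le0$.

Their algorithms meet the second requirement with regret $O(T^{3/4})$. Later work improved the tradeoff between regret and violation (Jenatton et al., 2016; Yuan and Lamperski, 2018; Yu and Neely, 2020), and $O(\sqrt T)$ regret is now attainable without violation (Hutchinson and Alizadeh, 2025). A related line determines the regret that is lost when projections are replaced by linear optimization (Aggarwal, 2026; Weibel et al., 2026). In all of this work the aim is to match a learner that projects.

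The relaxation also enlarges the set of strategies, so one might hope to beat that learner. Mahdavi et al. remark that the optimal order is still $\sqrt T$. This is correct for the class of all Lipschitz losses, where the gradients can be pure noise. It leaves open what happens for other sets of gradients, and whether the two versions of the requirement have the same minimax regret. To our knowledge neither question has been studied. We prove the following.

- On smooth curved domains, feasibility of the average halves the minimax regret. The algorithm does not need to know $T$, and it keeps the average of every prefix in $\mathcal K$ (Theorem 8).
- The two versions differ. For a smooth strongly convex $g$, the requirement $\sum_tg(x_t)\le0$ gains nothing in the leading term (Theorems 3 and 8).
- For linear constraints, where the two versions coincide, the minimax regret can fall from $\Theta(\sqrt T)$ to $O(\log^2T)$ (Theorem 11).
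- With bandit feedback on a curved domain, it falls from $\Omega(\sqrt T)$ to $\Theta(\log T)$ (Theorem 12).

No violation of the long term requirement is allowed in any of these results.

The closest earlier results concern learners that are always feasible. Huang et al. (2017) showed that the regret on curved domains is of order $\log T$ when the average gradient stays away from zero. The coefficient $1/2$ appears in the quadratic game of Takimoto and Warmuth (2000), and in the regret of follow the leader on i.i.d. data over $\ell_p$ balls (Mayo, 2026). We also use the stochastic view of minimax regret due to Abernethy et al. (2009). Other borrowed ideas are credited where they occur.

Section 2 defines the games. Section 3 treats curved domains, Section 4 linear constraints, and Section 5 bandit feedback. Section 6 lists open questions.

## 2 Notation and Setting

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$. The domain is compact and convex, with $r\mathbb B\subseteq\mathcal K\subseteq\mathcal B=R\mathbb B$ for some $r>0$. Its support function is $\sigma(u)=\max_{x\in\mathcal K}\langle u,x\rangle$. We write $[T]=\{1,\dots,T\}$ and $[s]_+=\max(s,0)$, and $\mathbb E_t$ denotes expectation given the first $t-1$ rounds.

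The losses are convex and differentiable on $\mathcal B$. Their negative gradients lie in a known compact convex set $\mathcal Z\subseteq G\mathbb B$. Put $u_t=-\nabla f_t(x_t)$, $U_t=u_1+\dots+u_t$ and $m_t=U_t/t$. Then

$$\mathfrak R_T\le\sigma(U_T)-\sum_{t=1}^T\langle u_t,x_t\rangle,$$

with equality for linear losses. We may therefore assume that the losses are linear, and we call $\langle u_t,x_t\rangle$ the gain.

We compare the minimax regrets under three requirements, each imposed on every sequence of losses.

| Minimax regret | Requirement |
|---|---|
| $V_T$ | $x_t\in\mathcal K$ for all $t$ |
| $V_T^g$ | $x_t\in\mathcal B$ and $\sum_tg_i(x_t)\le0$ for all $i$ |
| $\bar V_T$ | $x_t\in\mathcal B$ and $\frac1T\sum_tx_t\in\mathcal K$ |

The $g_i$ are convex, so $\bar V_T\le V_T^g\le V_T$. The first inequality is an equality for linear constraints. Constant loss sequences show that $\bar V_T\ge0$. Our lower bounds use random sequences that do not depend on the learner, so they also cover randomized learners.

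## 3 Long Term Constraints on Curved Domains

We first observe that a symmetric set of gradients, such as $\mathcal Z=G\mathbb B$, leaves no room for a change in the order of the regret.

**Proposition 1.** *If $\mathcal Z=-\mathcal Z$, then $V_T\le2\bar V_T$.*

*Proof.* By Theorem 1 of Abernethy et al. (2009), $V_T$ is the supremum of $\mathbb E[\sigma(U_T)-\sum_t\sigma(\mathbb E_tu_t)]$ over random sequences in $\mathcal Z$. By sublinearity this expectation is at most $2\,\mathbb E\sigma(\sum_tu_t')$, where $u_t'=(u_t-\mathbb E_tu_t)/2\in\mathcal Z$. Every learner has expected gain zero against $(u_t')$. ∎

The rest of this section uses the following assumption.

**Assumption 1.** *The domain lies in the interior of $\mathcal B$, and $0\notin\mathcal Z$. The function $\sigma$ is $C^3$ away from the origin, and $H(m)=\nabla^2\sigma(m)$ is positive definite on $m^\perp$ for every $m\ne0$.*

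For a distribution $P$ on $\mathcal Z$ let $\mu_P$ be its mean, and define

$$\Lambda=\max_P\ \mathbb E_{u\sim P}\big[u^\top H(\mu_P)u\big].$$

For example, if $d\ge2$, $\mathcal K=\mathbb B$, and $\mathcal Z$ is the cap of $\mathbb B$ on which the first coordinate is at least $\gamma>0$, then $\Lambda=(1-\gamma^2)/\gamma$.

Homogeneity gives $H(m)m=0$ and $H(\rho m)=H(m)/\rho$ for $\rho>0$. Let $z_t=\nabla\sigma(m_t)$ be the leader after $t$ rounds. Taylor's theorem gives

$$\sigma(U_{t+1})-\sigma(U_t)=\langle u_{t+1},z_t\rangle+D_t,\qquad 0\le D_t=\frac{u_{t+1}^\top H(m_t)u_{t+1}}{2t}+O(t^{-2}).\tag{1}$$

We also have

$$\|\nabla\sigma(m)-x\|^2\le C\big(\sigma(m)-\langle m,x\rangle\big)\qquad(m\in\mathcal Z,\ x\in\mathcal K).\tag{2}$$

Indeed, $\sigma$ is Lipschitz, and smooth near $\mathcal Z$. Hence $\langle m+w,x\rangle\le\sigma(m+w)\le\langle m+w,\nabla\sigma(m)\rangle+C\|w\|^2/4$ for all $w$, and we take $w=2(x-\nabla\sigma(m))/C$.

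Under Assumption 1, constants hidden by $O(\cdot)$ may depend on the instance and on fixed parameters. They never depend on $t$, $T$ or the losses.

### 3.1 Lower Bounds for the Three Requirements

A learner with long term constraints can move part of its decision from one round to another. To make this useless, the adversary lets the conditional mean of $u_t$ be a martingale.

Let $P_1$ attain $\Lambda$. Only its first two moments matter, so we may take it finitely supported. Fix $N\ge1$ and $\kappa\in\{1/2,1\}$, and generate

$$u_t\sim P_t,\qquad P_{t+1}=(1-\eta_t)P_t+\eta_t\delta_{u_t},\qquad\eta_t=\frac{\kappa}{t+N}.$$

Such sequences are conditionally identically distributed in the sense of Berti et al. (2004). The choice $\kappa=1$ is the Pólya urn of the usual Bayesian lower bounds. Against a learner with a feasible average, the right choice is $\kappa=1/2$. Let $\mu_t$ be the mean of $P_t$.

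**Lemma 2.** *There are numbers $\Lambda_N$, tending to $\Lambda$ as $N\to\infty$, such that*

$$\mathbb E\big[\sigma(U_T)-T\sigma(\mu_{T+1})\big]\ge\tfrac14\Lambda_N\ln T-O(1)\quad\text{if }\kappa=\tfrac12,\tag{3}$$

$$\mathbb E\Big[\sigma(U_T)-\sum_{t=1}^T\sigma(\mu_t)\Big]\ge\tfrac12\Lambda_N\ln T-O(1)\quad\text{if }\kappa=1.\tag{4}$$

*Proof.* Put $\xi_t=u_t-\mu_t$, so that $\mu_{t+1}=\mu_t+\eta_t\xi_t$. Let $Q_t=\mathbb E[\xi_t^\top H(\mu_t)\xi_t]\ge0$. The first two moments of $P_t$ are martingales with increments $O(\eta_t)$, and $\sum_t\eta_t^2\le1/N$. Since $\mathbb E_t[\xi_t^\top H(\mu_t)\xi_t]$ is a Lipschitz function of these moments, $Q_t\ge\Lambda_N:=\Lambda-C/\sqrt N$, with $C$ independent of $N$.

Define

$$Y_t=U_t-t\mu_{t+1}=\sum_{s\le t}(1-s\eta_s)\xi_s,\qquad F_t=\langle Y_t,\nabla\sigma(\mu_{t+1})\rangle.$$

Then $\mathbb E\|Y_t\|=O(\sqrt t)$, and

$$\sigma(U_T)\ge\langle U_T,\nabla\sigma(\mu_{T+1})\rangle=T\sigma(\mu_{T+1})+F_T.$$

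Using $\nabla\sigma(\mu_{t+1})=\nabla\sigma(\mu_t)+\eta_tH(\mu_t)\xi_t+O(\eta_t^2)$ and $\mathbb E_t\xi_t=0$, we get

$$\mathbb E[F_t-F_{t-1}]=\eta_t(1-t\eta_t)Q_t+O(t^{-3/2}).$$

For $\kappa=1/2$ the coefficient of $Q_t$ is at least $1/(4(t+N))$, which proves (3).

For (4) we add the quantity

$$T\sigma(\mu_{T+1})-\sum_t\sigma(\mu_t)=\sum_tt\big(\sigma(\mu_{t+1})-\sigma(\mu_t)\big).$$

Its $t$th term has expectation $t\eta_t^2Q_t/2+O(t^{-2})$. For $\kappa=1$ the total coefficient of $Q_t$ is then $\eta_t-t\eta_t^2/2\ge1/(2(t+N))$. ∎

**Theorem 3.** *Under Assumption 1, however large $R$ is,*

$$\bar V_T\ge(\Lambda/4-o(1))\ln T\qquad\text{and}\qquad V_T\ge(\Lambda/2-o(1))\ln T.$$

*If $\mathcal K=\{g\le0\}$ for a strongly convex $C^3$ function $g$, then also $V_T^g\ge(\Lambda/2-o(1))\ln T$.*

*Proof.* Since $\mu_t$ is a martingale, $\mathbb E\langle u_t,x_t\rangle=\mathbb E\langle\mu_t,x_t\rangle=\mathbb E\langle\mu_{T+1},x_t\rangle$. If the average decision is in $\mathcal K$, the expected total gain is therefore at most $T\,\mathbb E\sigma(\mu_{T+1})$, and (3) applies. If every decision is in $\mathcal K$, it is at most $\sum_t\mathbb E\sigma(\mu_t)$, and (4) applies. As $N$ is arbitrary, the first two claims follow.

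For the last claim, write $\mu=\lambda(\mu)\nabla g(\nabla\sigma(\mu))$. The multiplier $\lambda(\mu)=\|\mu\|/\|\nabla g(\nabla\sigma(\mu))\|$ is positive and $C^2$ near $\mathcal Z$. Strong convexity gives a constant $c>0$ with

$$\langle\mu_t,x_t\rangle\le\sigma(\mu_t)+\lambda(\mu_t)g(x_t)-c\rho_t^2,\qquad\rho_t=\|x_t-\nabla\sigma(\mu_t)\|.$$

Let $\lambda_t=\mathbb E_t\lambda(\mu_{T+1})$. By Taylor's theorem, $|\lambda_t-\lambda(\mu_t)|=O(\mathbb E_t\|\mu_{T+1}-\mu_t\|^2)=O(1/t)$. Also $|g(x_t)|=O(\rho_t)$. Maximizing over $\rho_t$ gives

$$\langle\mu_t,x_t\rangle\le\sigma(\mu_t)+\lambda_tg(x_t)+O(t^{-2}).$$

Finally, $\mathbb E\sum_t\lambda_tg(x_t)=\mathbb E[\lambda(\mu_{T+1})\sum_tg(x_t)]\le0$, so (4) applies again. ∎

### 3.2 An Algorithm with Half the Regret and a Feasible Average

An average of different points on a curved boundary lies strictly inside the domain. Our algorithm spends this slack by aiming slightly beyond the leader. It moves only about halfway from its own past average toward that target, which halves the term $D_t$ in (1).

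We need two lemmas to define it. The first converts the definition of $\Lambda$ into a pointwise inequality. Fix a vector $\omega$ with $\langle\omega,u\rangle\ge1$ on $\mathcal Z$.

**Lemma 4.** *For every $\varepsilon>0$ there is a bounded map $p$ on $\mathcal Z$, with $p(m)\perp m$, such that for all $m,u\in\mathcal Z$,*

$$\tfrac12u^\top H(m)u\le\frac\Lambda2\cdot\frac{\langle\omega,u\rangle}{\langle\omega,m\rangle}+\langle p(m),u\rangle+\varepsilon.$$

*Proof.* Otherwise, for every integer $j$ there is an $m^j\in\mathcal Z$ for which no $p\perp m^j$ of norm at most $j$ works. The minimax theorem gives a distribution $P^j$, with mean $\mu^j$, such that

$$\tfrac12\mathbb E_{P^j}[u^\top H(m^j)u]-\frac\Lambda2\cdot\frac{\langle\omega,\mu^j\rangle}{\langle\omega,m^j\rangle}>j\operatorname{dist}(\mu^j,\mathbb Rm^j)+\varepsilon.$$

Pass to a subsequence along which $m^j\to m$ and $P^j\to P$ weakly. The left side is bounded, so $\mu_P=\rho m$ for some $\rho>0$. In the limit, $\mathbb E_P[u^\top H(m)u]\ge\rho\Lambda+2\varepsilon$. Since $H(m)=\rho H(\mu_P)$, this contradicts the definition of $\Lambda$. ∎

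The second lemma says how far beyond the leader we may aim. Its proof is in Appendix A.

**Lemma 5.** *For every $\theta\in(0,1)$ there is a $\delta\in(0,1/2]$ with the following property. Let $m\in\mathcal Z$, $k\in\mathcal K$, $z=\nabla\sigma(m)$ and $n=z/\sigma(m)$. If $0\le\tau\le\delta$ and $0\le\beta\le\min\{\delta,\theta\langle m,z-k\rangle\}$, then $k+\tau(z+\beta n-k)\in\mathcal K$.*

Each decision of Algorithm 1 has a main part $y_t$ and a correction $b_t$. The corrections have bounded partial sums, and they compensate for the drift of $m_t$.

---

**Algorithm 1: Overshooting the Leader**

**Input:** $a\in(0,\frac12)$, $\theta\in(\frac a{1-a},1)$, $\varepsilon>0$ with the map $p$ of Lemma 4, $M\ge1$, $L\ge2$, and an integer $t_0\ge\max\{L,M/\delta\}$, where $\delta$ is from Lemma 5.

**Initialization:** play $x_t=y_t=0$ for $t\le t_0$. Set $v_{t_0}=m_{t_0}$ and $\bar c_{t_0}=0$.

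**For** $t=t_0,t_0+1,\dots$

1. Compute $k_t=\frac1t\sum_{i\le t}y_i$, $\ s_t=\sigma(U_t)-\langle U_t,k_t\rangle$ and $n_t=z_t/\sigma(m_t)$.
2. Set $\alpha_t=a[1-s_t/M]_+$ and $\beta_t=\theta\min(s_t,M)/t$.
3. Set $y_{t+1}=\alpha_tk_t+(1-\alpha_t)(z_t+\beta_tn_t)$.
4. Set
$$c_t=(1-a)\Big(p(m_t)+\frac{\Lambda\omega}{2\langle\omega,m_t\rangle}\Big)-(1-\alpha_t)t\beta_tn_t,\qquad b_{t+1}=\frac{c_t-\bar c_t+L(v_t-m_t)}{t+1}.$$
5. Play $x_{t+1}=y_{t+1}+b_{t+1}$ and receive $u_{t+1}$.
6. Update $\bar c_{t+1}=\bar c_t+\frac{c_t-\bar c_t}{t+1}$ and $v_{t+1}=v_t+\frac{L(u_{t+1}-v_t)}{t+1}$.

---

Step 3 gives

$$k_{t+1}=k_t+\frac{1-\alpha_t}{t+1}(z_t+\beta_tn_t-k_t).\tag{5}$$

Since $s_t/t=\langle m_t,z_t-k_t\rangle$, Lemma 5 shows by induction that $k_t\in\mathcal K$ and $s_t\ge0$. We analyze the main part with the potential

$$W_t=\sigma(U_t)-\psi(s_t),\qquad\psi(s)=\int_0^sa[1-x/M]_+\,dx\in[0,M].$$

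**Lemma 6.** *If $M$ is large enough in terms of $\mathcal K,\mathcal Z,a,\theta$, then for $t\ge t_0$,*

$$W_{t+1}-W_t-\langle u_{t+1},y_{t+1}\rangle\le\frac{(1-a)(\Lambda/2+\varepsilon)}t+\langle c_t,m_{t+1}-m_t\rangle+O(t^{-3/2}).$$

*Proof.* Call the left side $\Delta$. Drop the index $t$, and write $u=u_{t+1}$, $s'=s_{t+1}$, $\gamma=s/t$ and $\hat\gamma=\min(s,M)/t$. The constants $C_0,C_1,C_2$ below depend only on $\mathcal K$ and $\mathcal Z$. By (1) and (5),

$$s'-s=\langle u,z-k\rangle+D-(1-\alpha)\langle m_{t+1},z+\beta n-k\rangle.$$

In particular $|s'-s|\le C_0$. We take $M\ge C_0$.

Suppose first that $s\le2M$. By (2), $\|z-k\|=O(t^{-1/2})$. As $m_{t+1}=m+O(1/t)$ and $\langle m,n\rangle=1$, we obtain

$$s'-s=\langle u,z-k\rangle+D-(1-\alpha)(\gamma+\beta)+O(t^{-3/2}).$$

Using (2) again, together with $\gamma\le2\hat\gamma$, gives $(s'-s)^2\le C_1\hat\gamma+O(t^{-3/2})$. Moreover,

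$$\psi(s')-\psi(s)\ge\alpha(s'-s)-(s'-s)^2/M,$$

$$\langle u,y_{t+1}\rangle=\langle u,z\rangle-\alpha\langle u,z-k\rangle+(1-\alpha)\beta\langle u,n\rangle.$$

When these are combined with (1), the terms in $\langle u,z-k\rangle$ cancel, leaving

$$\Delta\le(1-\alpha)D-(1-\alpha)\beta\langle n,u-m\rangle-(1-\alpha)\big[(1-\alpha)\beta-\alpha\gamma\big]+\frac{C_1\hat\gamma}M+O(t^{-3/2}).\tag{6}$$

If instead $s>2M$, then $\alpha=0$ and $s'\ge M$, so $\psi(s')=\psi(s)$. Thus $\Delta=D-\beta\langle n,u\rangle$, and (6) holds in this case too.

Let $c_*=(1-a)\theta-a>0$. Since $\alpha\gamma\le a\hat\gamma$, the square bracket in (6) is at least $c_*\hat\gamma$. Also $1-\alpha\ge1/2$, and

$$(a-\alpha)D=\frac{a\min(s,M)}M\,D\le\frac{C_2\hat\gamma}M.$$

For $M\ge2(C_1+C_2)/c_*$ it follows that

$$\Delta\le(1-a)D-(1-\alpha)\beta\langle n,u-m\rangle+O(t^{-3/2}).$$

By (1), Lemma 4 and $p(m)\perp m$, the right side is at most

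$$\frac{(1-a)(\Lambda/2+\varepsilon)+\langle c_t,u-m\rangle}t+O(t^{-3/2}).$$

The claim follows from $(u-m)/t=m_{t+1}-m_t+O(t^{-2})$. ∎

The vectors $c_t$ have norm at most some $A$ that is independent of $L$ and $t_0$. The next lemma, proved in Appendix B, shows that the corrections earn back the drift term of Lemma 6.

**Lemma 7.** *The partial sums of $(b_t)$ are bounded, uniformly over the losses, and*

$$\sum_{t=t_0}^{T-1}\langle u_{t+1},b_{t+1}\rangle\ge\sum_{t=t_0}^{T-1}\langle c_t,m_{t+1}-m_t\rangle-\frac{A^2+4AG}L\ln T-O(1).$$

**Theorem 8.** *Under Assumption 1,*

$$V_T=(\Lambda/2+o(1))\ln T\qquad\text{and}\qquad\bar V_T=(\Lambda/4+o(1))\ln T.$$

*For every $\varepsilon'>0$, a single algorithm has regret at most $(\Lambda/4+\varepsilon')\ln T+O(1)$ and average decision in $\mathcal K$, simultaneously for all $T$.*

*Proof.* The lower bounds are in Theorem 3. Summing Lemma 6 and applying Lemma 7 shows that Algorithm 1 has regret at most

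$$\Big((1-a)(\Lambda/2+\varepsilon)+\frac{A^2+4AG}L\Big)\ln T+O(1).$$

Choose $a$ close to $1/2$ and $\varepsilon$ small, then $\theta$ and $M$, and then $L$, so that the coefficient is at most $\Lambda/4+\varepsilon'$. The distance from $x_t$ to $\mathcal K$ is $O(1/t)$, with a constant independent of $t_0$. Hence all decisions lie in $\mathcal B$ once $t_0$ is large.

Next choose an integer $N_0$ such that every partial sum of $(b_t)$ has norm at most $rN_0$. Play the origin for $N_0$ extra rounds before starting Algorithm 1. This adds at most $N_0GR$ to the regret. The first $N_0+t$ decisions now sum to

$$tk_t+\sum_{i\le t}b_i\in t\mathcal K+N_0\mathcal K=(t+N_0)\mathcal K,$$

so every prefix average is feasible.

It remains to bound $V_T$. Let $h_t\perp m_t$ solve $H(m_t)h_t=p(m_t)$. These vectors are bounded. For all large $t$, play the feasible point

$$x_{t+1}=\nabla\sigma(m_t+h_t/t)=z_t+p(m_t)/t+O(t^{-2}).$$

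By (1) and Lemma 4, the regret increases in that round by at most

$$\frac\Lambda2\cdot\frac{\langle\omega,u_{t+1}\rangle}{\langle\omega,U_t\rangle}+\frac\varepsilon t+O(t^{-2})=\frac\Lambda2\ln\frac{\langle\omega,U_{t+1}\rangle}{\langle\omega,U_t\rangle}+\frac\varepsilon t+O(t^{-2}).$$

The sum is $(\Lambda/2+\varepsilon)\ln T+O(1)$, and $\varepsilon$ is arbitrary. ∎

**Remark 9.** Replacing $\mathcal K$ by a polytope between $(1-1/T)\mathcal K$ and $\mathcal K$ changes $V_T$ and $\bar V_T$ by at most $GR$, as scaling the decisions and the comparator shows. So the halving also occurs under $\sum_tg_i(x_t)\le0$ with finitely many linear constraints. The description of the domain therefore affects the minimax regret. The constraint $\|x\|^2\le1$ gives the coefficient $\Lambda/2$, while a fine linear description of the same ball gives $\Lambda/4$.

## 4 A Duality Based Approach for Linear Constraints

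We now show that the gain can be far larger than a factor of two. We build a game in which the adversary forces large regret only by descending a tree one level at a time. A learner with long term constraints can bet on the next level and repay the bet in other rounds. This makes an orderly descent expensive for the adversary.

Let $\mathcal V$ be the set of sign strings of length less than $T$. The depth of $v\in\mathcal V$ is $\operatorname{dep}(v)=|v|+1\in[T]$. For a sign string $w$ of length at most $T$, define $h_w\in\mathbb R^{\mathcal V}$ by

$$h_w(v)=\begin{cases}w_{|v|+1}&\text{if }v\text{ is a proper prefix of }w,\\0&\text{otherwise.}\end{cases}$$

Let $\mathcal H=\operatorname{conv}\{h_\pi:|\pi|=T\}$. Averaging over the extensions of $w$ shows that every $h_w$ is in $\mathcal H$. In particular $0\in\mathcal H$.

In the *tree game*, an outcome is a pair $(v,y)\in\mathcal V\times\{\pm1\}$. A decision is a pair $(a,b)\in\mathcal H\times[-4,4]^T$, and it gains $y\,a(v)+b(\operatorname{dep}(v))$. The domain is $\mathcal H\times[-4,0]^T$. Thus the long term requirement is $\sum_tb_t\le0$ in every coordinate, and the comparator gains $\max_\pi\sum_ty_th_\pi(v_t)$.

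We use a standard maximal inequality. Given $N$ adapted processes $X^i_t$ and $\theta>0$ with $\theta|X_t^i|\le1$,

$$\mathbb E\max_{i\le N}\sum_t\Big(X_t^i-\mathbb E_tX_t^i-\theta\,\mathbb E_t(X_t^i)^2\Big)\le\frac{\ln N}\theta.\tag{7}$$

Indeed, $e^x\le1+x+x^2$ for $|x|\le1$, so the exponential of $\theta$ times each sum has mean at most one. Jensen's inequality then gives (7).

The proof below uses sequential chaining, as in Rakhlin et al. (2011). It also dominates the adversary's conditional laws by one measure, as in smoothed online learning (Haghtalab et al., 2021). Here the domination is derived from the multipliers of the long term constraints.

**Lemma 10.** *For all large $T$, the tree game has a strategy that satisfies $\sum_tb_t\le0$ and has regret $O(\sqrt T\ln^2T)$ on every sequence. The implied constant is absolute.*

*Proof.* There are finitely many histories. The admissible strategies form a polytope, and the regret on each sequence is affine in the strategy. By the minimax theorem, it suffices to attain the bound in expectation against each known distribution on sequences. By continuity we may assume that this distribution has full support.

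*Step 1: the gain from $b_t$.* Let $q_t\in\mathbb R^T$ be the conditional law of $\operatorname{dep}(v_t)$ given the past. Choose predictable $b_t\in[-4,4]^T$ to maximize $\mathbb E\sum_t\langle b_t,q_t\rangle$, subject to $\sum_tb_t\le0$ on every sequence. By linear programming duality there is a random vector $\lambda\in\mathbb R_+^T$, depending on the whole sequence, for which the optimal value is

$$\max_b\ \mathbb E\sum_t\langle b_t,q_t-\lambda\rangle=4\,\mathbb E\Delta,\qquad\Delta=\sum_t\|q_t-\lambda_t\|_1,\quad\lambda_t=\mathbb E_t\lambda.\tag{8}$$

The maximum in (8) is over all predictable $b_t\in[-4,4]^T$.

*Step 2: a dominating measure.* Put $\nu(k)=\min\{1,\max_t\lambda_t(k)\}$ and $S=\sum_{k\in[T]}\nu(k)$. Doob's inequality gives $\Pr(\nu(k)\ge x)\le\mathbb E\lambda(k)/x$. Integrating gives $\mathbb E\nu(k)\le1/T+\mathbb E\lambda(k)\ln T$. Also $\mathbb E\|\lambda\|_1=\frac1T\sum_t\mathbb E\|\lambda_t\|_1\le1+\mathbb E\Delta/T$. Therefore

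$$\mathbb ES\le1+(1+\mathbb E\Delta/T)\ln T.\tag{9}$$

Suppose that time is cut into blocks of at most $\ell$ rounds, and that the blocks are assigned pairwise disjoint sets of depths. Let $I(t)$ be the set assigned to the block containing $t$. Since $q_t(k)\le\nu(k)+|q_t(k)-\lambda_t(k)|$,

$$\sum_tq_t(I(t))\le\ell S+\Delta.\tag{10}$$

This holds on every sequence, so the sets may be chosen in hindsight.

*Step 3: approximating the best path.* Let $\pi$ be a best path in hindsight. For $s\ge0$ let $w(s)$ be the shortest prefix of $\pi$ with $h_{w(s)}(v_t)=h_\pi(v_t)$ for all $t\le\min(s,T)$. Its length is nondecreasing in $s$. It is either empty, or one of these $v_t$ followed by a sign.

Let $J$ be the least integer with $4^J\ge T$. For $0\le j\le J$, cut time into at most $2^j$ consecutive blocks of length $\ell_j=4^J/2^j$, truncating at $T$. For $t$ in the block $(s,s+\ell_j]$ define

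$$a_t^j=h_{w(s)},\qquad I_j(t)=\{k:|w(s)|<k\le|w(s+\ell_j)|\}.$$

These objects have the following properties.

- At each level $j$, different blocks have disjoint sets $I_j$.
- We have $a_t^0=0$. The entries of $a_t^j-a_t^{j-1}$ lie in $\{0,\pm1\}$ and vanish at depths outside $I_{j-1}(t)$.
- We have $|h_\pi(v_t)-a_t^J(v_t)|\le\mathbf 1\{\operatorname{dep}(v_t)\in I_J(t)\}$.

Let $\mu_t=\mathbb E_t[y_te_{v_t}]$, where $e_v$ is a coordinate vector. The learner chooses $a_t$ to maximize $\langle a,\mu_t\rangle$ over $\mathcal H$. Since $a_t^J\in\mathcal H$, the expected regret of this component is at most

$$\mathbb E\sum_t\mathbf 1\{\operatorname{dep}(v_t)\in I_J(t)\}+\sum_{j=1}^J\mathbb E\sum_t\langle a_t^j-a_t^{j-1},y_te_{v_t}-\mu_t\rangle.\tag{11}$$

*Step 4: bounding (11).* The sets $I_J$ are determined by $2^J$ integers in $\{0,\dots,T\}$. Apply (7) with $\theta=1$ to the indicator processes for all such choices, and then apply (10). The first term of (11) is at most

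$$2\,\mathbb E[2^JS+\Delta]+2^J\ln(T+1).$$

For level $j$, a *code* specifies at each block start $s$ either the empty string, or a round $t\le s$ and a sign to append to $v_t$. There are at most $(2T+1)^{2^j}$ codes. The block starts of level $j-1$ are among those of level $j$. Each fixed code therefore defines predictable vectors $\tilde a_t^j$ and $\tilde a_t^{j-1}$, and on every sequence some code reproduces $a_t^j$ and $a_t^{j-1}$.

Apply (7) to $X_t=y_t(\tilde a_t^j-\tilde a_t^{j-1})(v_t)$ with $\theta_j=2^{j-J-1}$. This is allowed because $|X_t|\le2$. For the correct code, $\mathbb E_tX_t^2\le q_t(I_{j-1}(t))$. By (10), the $j$th term of (11) is at most

$$\theta_j\,\mathbb E[\ell_{j-1}S+\Delta]+\frac{2^j\ln(2T+1)}{\theta_j}=2^J\,\mathbb ES+\theta_j\,\mathbb E\Delta+2^{J+1}\ln(2T+1).$$

Since $\sum_j\theta_j\le1$, the whole of (11) is at most

$$(J+2)2^J\,\mathbb ES+(2J+1)2^J\ln(2T+1)+3\,\mathbb E\Delta.$$

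We have $2^J<2\sqrt T$, so $(J+2)2^J\ln T\le T$ for large $T$. By (9), the last display is at most $O(\sqrt T\ln^2T)+4\,\mathbb E\Delta$. The gain (8) cancels the second term. ∎

**Theorem 11.** *For every sufficiently large $T$ there are $d=O(T^3)$, a polytope $\mathcal K$ with $\frac14\mathbb B\subseteq\mathcal K\subseteq\mathcal B=5\mathbb B$, and a polytope $\mathcal Z\subseteq2\mathbb B$ such that, for linear constraints $g_i$ defining $\mathcal K$,*

$$\sqrt T-1\le V_T=O(\sqrt T)\qquad\text{and}\qquad V_T^g=\bar V_T=O(\ln^2T).$$

*All implied constants are absolute.*

*Proof.* We use the lemma of Johnson and Lindenstrauss (1984) in the following form. Any $N$ unit vectors admit a linear map into dimension $O(\varepsilon^{-2}\log N)$ that changes each inner product among them, including squared norms, by at most $\varepsilon$. Let $\Phi$ be such a map for $\varepsilon=1/T$ and the fewer than $2^{T+1}$ vectors $e_v$ and $h_\pi/\sqrt T$. Define

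$$\mathcal K_1=T^{-1/2}\big(\Phi\mathcal H\times[-4,0]^T\big)\times\{1\},\qquad\mathcal Z=\operatorname{conv}\{(y\Phi e_v,\ e_{\operatorname{dep}(v)},\ 1):v\in\mathcal V,\ y=\pm1\}.$$

Let $\mathcal K=\operatorname{conv}(\mathcal K_1\cup\mathcal Q)$, where $\mathcal Q$ is any polytope between $\frac14\mathbb B$ and $\frac13\mathbb B$. The stated inclusions hold. On $\mathcal Z$, the support function of $\mathcal Q$ is at most $2/3$, while that of $\mathcal K_1$ is at least $1$. So $\mathcal K$ and $\mathcal K_1$ have the same support function on $\mathcal Z$.

For the lower bound, take independent uniform signs $y_t$ and put $v_t=(y_1,\dots,y_{t-1})$. Then $\mathbb E_tu_t=(0,e_t,1)$, so a feasible decision gains at most $1$ in expectation. The path $\pi=(y_1,\dots,y_T)$ gains at least $1+T^{-1/2}-1/T$ in every round. Hence $V_T\ge\sqrt T-1$. Projected gradient descent gives $V_T=O(\sqrt T)$.

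For the long term bound, run the strategy of Lemma 10 and play $(\Phi a_t/\sqrt T,\ b_t/\sqrt T,\ 1)$. These decisions have squared norm at most $19$, and their average is in $\mathcal K_1$. Apart from the common last coordinate, every gain is within $1/T$ of $T^{-1/2}$ times the corresponding gain in the tree game. The regret on sequences of outcomes is therefore $O(\ln^2T)+2$.

For general $u_t\in\mathcal Z$, write each observed $u_t$ as the mean of a distribution on outcomes. Play the expectation of the preceding strategy under independent draws from the past distributions. Convexity preserves the constraints, and independence preserves the expected gain. The comparator's gain does not increase, by Jensen's inequality. ∎

## 5 Long Term Constraints under Bandit Feedback for the Losses

In Theorem 11 the dimension grows with $T$. With bandit feedback a polynomial gap appears in fixed dimension. The losses are now linear and fixed in advance, and the learner observes only $\langle u_t,x_t\rangle$. Regret is measured in expectation over the learner's randomness, and the constraints must hold surely.

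On a curved boundary, a feasible learner must retreat from the optimum in order to explore. This is the source of the $\sqrt T$ lower bound of Rusmevichientong and Tsitsiklis (2010), whose idea we adapt to bounded losses. A learner with long term constraints can instead undo each exploratory step in the next round. We combine this with the estimator of Flaxman et al. (2005).

---

**Algorithm 2: Exploration with Repayment**

**Input:** $\rho\in(0,r]$ with $\mathcal K+2\rho\mathbb B\subseteq\mathcal B$.

**Initialization:** play $x_1=0$, and set $\xi_1=\hat u_1=0$.

**For** $t=2,3,\dots$

1. Let $y_t$ maximize $\langle\hat u_1+\dots+\hat u_{t-1},y\rangle$ over $y\in\mathcal K$.
2. Draw a uniform unit vector $\xi_t$ and play $x_t=y_t+\rho(\xi_t-\xi_{t-1})$.
3. Set $\hat u_t=(d/\rho)\langle u_t,x_t\rangle\xi_t$.

---

**Theorem 12.** *Let Assumption 1 hold, let $d\ge2$, and let $\mathcal Z$ have nonempty interior. With bandit feedback, the minimax regret is $\Omega(\sqrt T)$ if every decision must lie in $\mathcal K$. It is $\Theta(\log T)$ if only the average must, and Algorithm 2 attains this order.*

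*Proof.* The decisions of Algorithm 2 lie in $\mathcal B$ and sum to $\rho\xi_T+\sum_{t=2}^Ty_t\in T\mathcal K$. For $t\ge2$ the estimate $\hat u_t$ is bounded and $\mathbb E_t\hat u_t=u_t$. Thus $\hat m_t=\frac1t\sum_{i\le t}\hat u_i$ satisfies

$$\mathbb E\hat m_t=m_t+O(1/t),\qquad\mathbb E\|\hat m_t-m_t\|^2=O(1/t).$$

We also have

$$\|y_{t+1}-z_t-H(m_t)(\hat m_t-m_t)\|=O(\|\hat m_t-m_t\|^2).$$

This follows from Taylor's theorem when $\hat m_t$ is near $m_t$, and from the boundedness of $\mathcal K$ otherwise. Hence $\mathbb Ex_{t+1}=z_t+O(1/t)$, and summing (1) bounds the expected regret by $O(\log T)$. The hypotheses imply $\Lambda>0$, so Theorem 3 gives the matching lower bound.

Now consider a learner that is always feasible and has expected regret at most $\varepsilon\sqrt T$ on every sequence. Below, $c$ and $C$ denote positive constants depending only on $\mathcal K$ and $\mathcal Z$. Choose a ball $m+\rho_0\mathbb B\subseteq\mathcal Z$, let $z=\nabla\sigma(m)$, and take a unit vector $w\perp z$.

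Under $P_\delta$ let $u_t=m+\rho_0\zeta_t$, where the $\zeta_t$ are independent with density $1+\delta\langle w,\zeta\rangle$ relative to the uniform law on $\mathbb B$. We compare $P_0$ with $P_\delta$ for $\delta=T^{-1/4}$ and large $T$. The mean under $P_\delta$ is $m+\delta\rho_0w/(d+2)$. Let $z^\delta$ be its maximizer over $\mathcal K$. Since $\langle m,z\rangle>0$, the vector $w$ is not parallel to $m$. So $H(m)w\ne0$, and $\|z^\delta-z\|\ge c\delta$. By (2), the regret bound implies

$$\mathbb E_{P_0}\sum_t\|x_t-z\|^2\le C\varepsilon\sqrt T,\qquad\mathbb E_{P_\delta}\sum_t\|x_t-z^\delta\|^2\le C\varepsilon\sqrt T.\tag{12}$$

A decision $x\ne0$ reveals only $\langle\zeta,\hat x\rangle$, where $\hat x=x/\|x\|$, and the decision $0$ reveals nothing. By symmetry about the line through $x$, the likelihood ratio of the observation is $1+\delta\langle w,\hat x\rangle\langle\zeta,\hat x\rangle$. Since $-\ln(1+s)\le-s+s^2$ for $|s|\le1/2$, the round contributes at most

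$$\delta^2\langle w,\hat x\rangle^2\le\delta^2\|x-z\|^2/\|z\|^2$$

to the relative entropy. By the chain rule and (12), the relative entropy of the transcript under $P_0$ with respect to that under $P_\delta$ is at most $C\varepsilon$.

Consider the event that at least half of the decisions are within $c\delta/2$ of $z$. By (12) and Markov's inequality, it has probability at least $1-C\varepsilon$ under $P_0$ and at most $C\varepsilon$ under $P_\delta$. This contradicts Pinsker's inequality when $\varepsilon$ is a small enough constant. ∎

## 6 Conclusion

Long term constraints can lower the minimax regret even when they are satisfied exactly. On curved domains, feasibility of the average saves a factor of two with full information and changes the rate with bandit feedback. With linear constraints it can change the rate even with full information.

Several questions remain. The strategy of Theorem 11 solves an exponentially large linear program, and we do not know whether an efficient algorithm gives a comparable separation. We also do not know the smallest dimension or number of constraints that such a separation needs. Finally, it would be interesting to determine the limiting ratio $V_T/\bar V_T$ on domains whose curvature degenerates.

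## Appendix A. Proof of Lemma 5

Put $\gamma=\langle m,z-k\rangle$, and suppose that the point is outside $\mathcal K$. A separating vector $\nu$ then satisfies

$$(1-\tau)\big(\sigma(\nu)-\langle\nu,k\rangle\big)+\tau\big(\sigma(\nu)-\langle\nu,z\rangle\big)<\tau\beta\langle\nu,n\rangle.$$

Both terms on the left are nonnegative, so $\tau$, $\beta$ and $\langle\nu,n\rangle$ are positive. Scale $\nu$ so that $\langle\nu,n\rangle=1$. Then $\nu=m+w$ with $w\perp z$. Writing $B(w)=\sigma(m+w)-\langle m+w,z\rangle$, we have

$$B(w)<\beta\le\delta,\qquad\sigma(\nu)-\langle\nu,k\rangle\le2\delta\beta.\tag{13}$$

The kernel of $H(m)$ is $\mathbb Rm$, and $\langle m,z\rangle>0$. Hence $H(m)$ is positive definite on $z^\perp$, uniformly over the compact set $\mathcal Z$. For small $w'\in z^\perp$, Taylor's theorem gives

$$B(w')=\tfrac12\big(1+O(\|w'\|)\big)\,w'^\top H(m)w'.$$

Since $B$ is convex and $B(0)=0$, (13) forces $\|w\|=O(\sqrt\delta)$ for small $\delta$. Fix $\zeta>0$ with $1+\zeta<1/\theta$. Then

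$$B((1+\zeta)w)=\big((1+\zeta)^2+O(\sqrt\delta)\big)B(w).$$

The function $\phi(s)=\langle m+sw,z-k\rangle$ is affine, with $\phi(0)=\gamma$. By (13), $\phi(1)\le2\delta\beta-B(w)$. Because $k\in\mathcal K$, we have $\phi(1+\zeta)\ge-B((1+\zeta)w)$. Therefore

$$\zeta\gamma=(1+\zeta)\phi(1)-\phi(1+\zeta)\le\big(\zeta(1+\zeta)+O(\sqrt\delta)\big)\beta.$$

For small enough $\delta$ this gives $\gamma<\beta/\theta$, contradicting $\beta\le\theta\gamma$. ∎

## Appendix B. Proof of Lemma 7

Drop the index $t$, write $u=u_{t+1}$ and $h=1/(t+1)$, and let $\Delta$ denote the forward difference. Put $w=v-m$ and $q=m-v/L$. Since $t_0\ge L$, we have $v\in\mathcal Z$ and $\|\bar c\|\le A$. All of $m,v,w,q,\bar c$ are bounded, with increments $O(h)$. The updates read

$$\Delta m=h(u-m),\qquad\Delta v=Lh(u-v),\qquad\Delta\bar c=h(c-\bar c).$$

Thus $\Delta q=hw$ and $b_{t+1}=\Delta\bar c+L\Delta q$. The partial sums of $(b_t)$ telescope and are bounded.

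We first bound the gain of $\Delta q$. We have $\Delta w=(L-1)h(u-m)-Lhw$ and $(L-1)m=Lq+w$. Together these give

$$(L-1)\langle\Delta q,u\rangle=\langle w,\Delta w\rangle+L\langle q,\Delta q\rangle+(L+1)h\|w\|^2.$$

The first two terms have bounded sums, because $2\langle w,\Delta w\rangle=\Delta\|w\|^2-\|\Delta w\|^2$, and likewise for $q$. Hence

$$\sum\langle L\Delta q,u\rangle\ge L\sum h\|w\|^2-O(1).\tag{14}$$

For the other part, use the identity

$$\langle\Delta\bar c,u\rangle-\langle c,\Delta m\rangle=\langle\Delta\bar c,m\rangle-\langle\bar c,\Delta m\rangle.$$

By summation by parts, its sum is $-2\sum\langle\bar c,\Delta m\rangle+O(1)$. Substituting $\Delta m=hw+\Delta v/L$ and summing by parts again turns this into

$$-2\sum h\langle\bar c,w\rangle+\frac2L\sum\langle\Delta\bar c,v\rangle+O(1)\ge-\sum h\Big(2A\|w\|+\frac{4AG}L\Big)-O(1).$$

Adding (14) and using $L\|w\|^2-2A\|w\|\ge-A^2/L$ completes the proof. ∎
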